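# Separating distributions by Maximum Mean Discrepancy of minimal rank

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** On a compact metric space, the Maximum Mean Discrepancy (MMD) of a universal kernel vanishes only between equal distributions. On an infinite domain, universality requires infinitely many features. We ask how many are needed to tell a distribution with $m$ atoms, such as a sample, from every other distribution.

**Results:** On every compact metric space of covering dimension $d$, a kernel of rank $2m(d+1)$ suffices, and this number is best possible for all $m$ and $d$. The best earlier bound known to us has order $m^2d$. Every universal kernel contains the same number of features achieving the guarantee to any prescribed accuracy. For vector data the features can be polynomials, and they satisfy a stability estimate for arbitrary pairs of distributions. We also show that the threshold of the original MMD test can be divided by $\sqrt2$, and by no larger constant.

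**Conclusions:** The separation property of MMD has an exact finite-dimensional form. Its proof also settles the Borsuk–Boltyanskii problem for an odd number of points, and determines the order of growth in Perles' problem on neighborly manifolds.

## 1 INTRODUCTION

### 1.1 Mean embeddings in data integration

Two laboratories can compare their data by comparing averages of agreed features. Borgwardt *et al.* (2006, Theorem 2.2) give the basic guarantee for this procedure. If the features range over the unit ball of a universal reproducing kernel Hilbert space (RKHS) on a compact metric space, then the MMD between $p$ and $q$ is zero exactly when $p=q$.

The proof approximates every continuous function by RKHS functions. It therefore gives no information about a finite list of averages, which is what can be stored or exchanged.

### 1.2 Separation with finitely many features

A finite list of averages can single out a distribution $p$ only if $p$ has finite support. Indeed, by Carathéodory's theorem, the means of $N$ continuous features are always reproduced by a distribution with at most $N+1$ atoms. The strongest possible finite-dimensional version of the theorem thus bounds the number of atoms of $p$ and assumes nothing about $q$.

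If both distributions have at most $m$ atoms, a parameter count shows that $2m(d+1)-1$ generic features suffice (Boltyanskii, 1959). That count does not apply to an arbitrary $q$. For this case, the construction of Kalai and Wigderson (2008) uses $2m(m-1)d$ features on $\mathbb R^d$, for $m\ge2$.

We show that the answer on $d$-dimensional compact metric spaces is $2m(d+1)$. In the worst case, allowing every competitor $q$ costs a single additional feature.

**Outline of this article** Section 2 proves the main theorem, calibrates the associated test and constructs polynomial kernels. Section 3 applies the method to two embedding problems. Section 4 discusses what remains open.

## 2 MMD AND THE FINITE-RANK PROBLEM

Throughout, $\mathcal X$ is a nonempty compact metric space. We write $\mathcal P$ for its Borel probability measures, $\mathcal P_m$ for those supported on at most $m$ points, and $W$ for the 1-Wasserstein distance. Both $\mathcal P$ and $\mathcal P_m$ are compact under $W$. The covering dimension satisfies $\dim\mathcal X\le d$ if every finite open cover has a finite open refinement in which no point lies in more than $d+1$ sets.

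All kernels are continuous and positive definite. For a kernel with feature map $\phi$ and RKHS unit ball $\mathcal F$,

$$\mathrm{MMD}[\mathcal F,p,q]=\sup_{f\in\mathcal F}\int f\,d(p-q)=\Big\|\int\phi\,d(p-q)\Big\|.$$

The *rank* of a kernel is the dimension of its RKHS. The kernel is *universal* if its RKHS is dense in $C(\mathcal X)$.

**DEFINITION 2.1.** *A kernel is $m$-separating if, for all $p\in\mathcal P_m$ and all $q\in\mathcal P$, we have $\mathrm{MMD}[\mathcal F,p,q]=0$ if and only if $p=q$.*

### 2.1 MMD for finite-dimensional function classes

Our main result is the following.

**THEOREM 2.2.** *Let $d\ge0$, $m\ge1$ and $N=2m(d+1)$, and suppose $\dim\mathcal X\le d$.*

*(a) There is an $m$-separating kernel on $\mathcal X$ of rank at most $N$.*

*(b) For every $\varepsilon>0$, every universal RKHS on $\mathcal X$ has a subspace of dimension at most $N$ whose unit ball $\mathcal F$ satisfies*

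$$\mathrm{MMD}[\mathcal F,p,q]=0\ \Longrightarrow\ W(p,q)<\varepsilon\qquad(p\in\mathcal P_m,\ q\in\mathcal P).$$

*(c) For each $d$ there is a compact metric space of dimension $d$ on which, for every $m$, both statements fail with $N-1$ in place of $N$. The failure of (b) occurs for every universal RKHS.*

A bound on $\dim\mathcal X$ is necessary, since a $1$-separating kernel of rank $N$ embeds $\mathcal X$ in $\mathbb R^N$.

The construction has two stages. One nonnegative function confines $q$ to a finite set, which may be larger than the support of $p$. Weighted one-dimensional marginals then determine the masses on that set.

Consider a continuous map

$$F=(t_0,\dots,t_d,w_1,\dots,w_d):\mathcal X\to\mathbb R^{2d+1},$$

and put $w_0=1$. We say that $F$ *resolves $s$ points* if no nonzero signed measure $\sigma$ supported on at most $s$ points satisfies

$$\sum_{x:\ t_i(x)=\tau}w_i(x)\,\sigma(\{x\})=0\qquad\text{for all }0\le i\le d,\ \tau\in\mathbb R.\tag{1}$$

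Let $V_m$ be the span of the functions

$$w_i\,t_i^{\,j}\quad(0\le i\le d,\ 0\le j\le 2m-1)\qquad\text{and}\qquad\sum_{i=0}^d w_i\,t_i^{\,2m}.\tag{2}$$

This list consists of the constant $w_0t_0^0=1$ and $N$ further functions. We collect the latter into a feature map $\phi:\mathcal X\to\mathbb R^N$.

**LEMMA 2.3.** *Suppose that all $w_i$ are positive and that $F$ resolves $m(d+1)+1$ points. Let $p,q$ be finite nonnegative Borel measures, with $p$ supported on at most $m$ points. If $p$ and $q$ have the same integrals on $V_m$, then $p=q$.*

**Proof.** For each $i$, choose a set $T_i$ of exactly $m$ real numbers containing $t_i(\operatorname{supp}p)$. Define

$$f=\sum_{i=0}^d w_i\prod_{\tau\in T_i}(t_i-\tau)^2 .$$

Each product is monic of degree $2m$ in $t_i$. The leading terms therefore add up to the last function in (2), and $f\in V_m$. Since $f\ge0$ and $\int f\,dq=\int f\,dp=0$, both measures are concentrated on

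$$Z=\{x: t_i(x)\in T_i\text{ for all }i\}.$$

For measures on finite subsets of $Z$, system (1) has only $m(d+1)$ equations. If $Z$ contained $m(d+1)+1$ points, it would have a nonzero solution supported on them. Hence $|Z|\le m(d+1)$.

For $\tau\in T_i$, let $L$ be the polynomial of degree $m-1$ that equals $1$ at $\tau$ and $0$ on the rest of $T_i$. Then $w_iL(t_i)\in V_m$, and on $Z$ this function equals $w_i\mathbf 1\{t_i=\tau\}$. Thus $\sigma=p-q$ satisfies (1), and so $\sigma=0$. ∎

We next show that suitable maps exist.

**LEMMA 2.4.** *If $\dim\mathcal X\le d$, the maps that resolve $s$ points for every $s$ are dense in $C(\mathcal X,\mathbb R^{2d+1})$.*

**Proof.** Suppose $\sigma=\sum_{l=1}^s c_l\delta_{x_l}$ solves (1), with distinct $x_l$ and nonzero $c_l$. Scale so that $c_1=1$. Let $\pi_i$ be the partition of $\{1,\dots,s\}$ according to the value of $t_i(x_l)$, and let $b_i$ be its number of blocks.

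Given these partitions, the array $(F(x_1),\dots,F(x_s))$ is determined by the following data.

- The vector $c$. It sums to zero on each block of $\pi_0$, and so has $s-b_0-1$ free parameters.
- The $b_0$ values of $t_0$.
- For each $i\ge1$, the $b_i$ values of $t_i$, and the values of $w_i$ at all but one index in each block of $\pi_i$. These are $b_i+(s-b_i)=s$ parameters.

The omitted values of $w_i$ are recovered from (1) by dividing by a nonzero $c_l$. In total there are $s(d+1)-1$ parameters.

Consequently the array lies in a set $B_s\subset(\mathbb R^{2d+1})^s$, independent of $F$, that is a finite union of images of open semialgebraic subsets of $\mathbb R^{s(d+1)-1}$ under smooth rational maps. In particular, $B_s$ is semialgebraic and $\sigma$-compact. It suffices to find a dense set of maps that, for every $s$, send no tuple of distinct points into $B_s$.

Fix pairwise disjoint closed sets $K_1,\dots,K_s\subset\mathcal X$ and a compact set $B\subset B_s$. The condition

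$$\big(F(K_1)\times\dots\times F(K_s)\big)\cap B=\emptyset\tag{3}$$

is open in $F$. We show that it is also dense.

Given $F$, take a cover by nonempty open sets $U_a$ of small diameter, with no point in more than $d+1$ of them. Choose points $x_a\in U_a$ and a subordinate partition of unity $(\chi_a)$. The map $F'=\sum_a\chi_aF(x_a)$ is uniformly close to $F$. Its image lies in a finite union $A$ of affine subspaces of dimension at most $d$.

The difference set $B_s-A^s$ is a finite union of smooth images of sets of dimension at most

$$s(d+1)-1+sd=s(2d+1)-1.$$

It therefore has Lebesgue measure zero, and there are arbitrarily small vectors $(v_1,\dots,v_s)$ outside it. Choose continuous $\eta_l:\mathcal X\to[0,1]$ equal to $1$ on $K_l$ and to $0$ on the other $K_{l'}$. Then $F'+\sum_l\eta_lv_l$ satisfies (3).

Now let $s$ vary, let the $K_l$ range over closures of members of a countable base, and let $B$ range over countably many compact sets covering $B_s$. Baire's theorem completes the proof. ∎

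**Proof of Theorem 2.2(a) and (b).** Positivity of all $w_i$ is a nonempty open condition on $F$. Lemma 2.4 thus provides a map satisfying the hypotheses of Lemma 2.3. Probability measures always agree on constants, so the kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$ is $m$-separating. This proves (a).

The pairs $(p,q)\in\mathcal P_m\times\mathcal P$ with $W(p,q)\ge\varepsilon$ form a compact set. By (a), there is $\delta>0$ such that

$$\max_{j\le N}\Big|\int\phi_j\,d(p-q)\Big|\ge\delta$$

on this set. In the given universal RKHS, choose $f_j$ with $\|f_j-\phi_j\|_\infty\le\delta/3$. Each such pair is separated by some $f_j$, so the span of $f_1,\dots,f_N$ proves (b). ∎

The lower bounds follow from the Borsuk–Ulam theorem, by the classical method of van Kampen and Flores (see Matoušek, 2003).

**LEMMA 2.5.** *Let $u\mapsto\sigma_u$ be an odd, weakly continuous map from the sphere $S^n$ to nonzero signed measures of uniformly bounded total variation. Suppose each $\sigma_u$ is supported on at most $2m+1$ points. Then there is $\varepsilon>0$ with the following property. For any $n-1$ continuous functions, there are $p\in\mathcal P_m$ and $q\in\mathcal P$ that give them equal means, satisfy $W(p,q)\ge\varepsilon$, and have at most $2m+1$ support points in total.*

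**Proof.** Let $\|\sigma\|_*$ be the supremum of $\int f\,d\sigma$ over $1$-Lipschitz $f$ with $|f|\le1$. The function $u\mapsto\|\sigma_u\|_*$ is positive and lower semicontinuous, so it is at least some $c>0$.

Integrating the constant $1$ and the $n-1$ given functions against $\sigma_u$ defines an odd continuous map $S^n\to\mathbb R^n$. By the Borsuk–Ulam theorem it has a zero $u$. The Jordan decomposition then reads $\sigma_u=M(p-q)$ with $p,q\in\mathcal P$. One of the two has at most $m$ atoms, and after replacing $u$ by $-u$ if necessary it is $p$. Finally, $W(p,q)\ge c/M$, and $M$ is uniformly bounded. ∎

**Proof of Theorem 2.2(c).** Let $K$ be the set of probability vectors in $\mathbb R^{3(d+1)}$ with at most $d+1$ nonzero entries. It is a polyhedron of dimension $d$, and

$$\mathcal X=K\times\{0,1,\tfrac12,\tfrac13,\dots\}$$

is a compact metric space of dimension $d$. Fix $y\in K\times\{0\}$. For a nonnegative vector $b$ with at most $d+1$ nonzero entries, put

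$$[b]_j=\|b\|_1\,\delta_{(b/\|b\|_1,\,1/j)},\qquad[0]_j=0.$$

This measure depends weakly continuously on $b$.

Let $L\subset\mathbb R^{3(d+1)}$ consist of the vectors made of $d+1$ triples, each summing to zero. Then $\dim L=2(d+1)$. For $a\in L$, obtain $\bar a$ by subtracting from each triple its median. The map $a\mapsto\bar a$ is odd and continuous, and vanishes only at $0$.

Each triple of $\bar a$ has at most one positive and at most one negative entry. Hence the positive and negative parts $\bar a^{\pm}$ have at most $d+1$ nonzero entries each. They also have disjoint supports.

For $u=(a_1,\dots,a_m,r)$ in the unit sphere $S^N$ of $L^m\times\mathbb R$, define

$$\sigma_u=r\,\delta_y+\sum_{j=1}^m\big([\bar a_j^+]_j-[\bar a_j^-]_j\big).$$

The nonzero terms sit at distinct points, so $\sigma_u\ne0$. Lemma 2.5 applies with $n=N$ and gives both assertions. ∎

### 2.2 MMD tests

Let $x_1,\dots,x_n$ and $y_1,\dots,y_n$ be independent i.i.d. samples from $p$ and $q$. Put $\xi_i=\phi(x_i)-\phi(y_i)$ and $h_{ij}=\langle\xi_i,\xi_j\rangle$. Borgwardt *et al.* (2006, Corollary 2.6) use

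$$U_n=\frac1{n(n-1)}\sum_{i\ne j}h_{ij},\qquad
\hat\sigma_n^2=\frac4{n^2(n-1)^2}\sum_i\Big(\sum_{j\ne i}h_{ij}\Big)^2-\frac4nU_n^2 .$$

They reject when $U_n>\hat\sigma_nz_\alpha$, where $\Phi(z_\alpha)=1-\alpha$ and $\Phi$ is the standard normal distribution function. For a kernel of rank $N$, both quantities take $O(nN)$ operations once the features are evaluated.

Under the null hypothesis $U_n$ is degenerate and has a non-normal limit (Gretton *et al.*, 2012), so the level needs a separate argument. That argument permits a smaller threshold.

**THEOREM 2.6.** *Let $0<\alpha<1/2$. For every kernel on $\mathcal X$, the test that rejects when*

$$U_n>\hat\sigma_nz_\alpha/\sqrt2$$

*has asymptotic rejection probability at most $\alpha$ for each fixed $p=q$. Its power tends to one whenever the MMD is positive. No constant larger than $\sqrt2$ gives this level for all domains, kernels and distributions.*

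**Proof.** Kernels on $\mathcal X$ are bounded, so $\hat\sigma_n\to0$. Also $U_n\to\mathrm{MMD}^2$ in probability, which proves the claim on power.

Let $p=q$, and let $\Sigma$ be the covariance operator of $\xi_1$, with positive eigenvalues $\lambda_l$. If $\Sigma=0$, the test almost surely does not reject. Otherwise put $S_n=n^{-1/2}\sum_i\xi_i$. We have

$$(n-1)U_n=\|S_n\|^2-\frac1n\sum_i\|\xi_i\|^2,\qquad
\sum_{j\ne i}h_{ij}=\sqrt n\,\langle\xi_i,S_n\rangle-\|\xi_i\|^2 .$$

The law of large numbers for the empirical covariance gives $n^2\hat\sigma_n^2=4\langle S_n,\Sigma S_n\rangle+o_P(1)$. By the central limit theorem in Hilbert space, $\sqrt2\,U_n/\hat\sigma_n$ converges in distribution to

$$T=Q/\sqrt V,\qquad Q=\sum_l\lambda_l(Z_l^2-1),\quad V=2\sum_l\lambda_l^2Z_l^2,$$

where the $Z_l$ are independent standard normal variables. It suffices to prove

$$\Pr(T\le z)\ge\Phi(z)\qquad\text{for all }z.\tag{4}$$

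This inequality passes to limits in distribution, so we may assume that the sums are finite.

Let $u$ be the bounded solution of Stein's equation $u'(t)-tu(t)=\mathbf 1\{t\le z\}-\Phi(z)$. It satisfies $|u'|\le1$, and $tu(t)$ is nondecreasing (Chen *et al.*, 2011, Lemma 2.3).

For $\eta>0$, put $V_\eta=V+\eta$ and $T_\eta=Q/\sqrt{V_\eta}$. Let $D=\sum_l\lambda_lZ_l\partial_l$. Then

$$DQ=V,\qquad\kappa:=-D(V_\eta^{-1/2})=2V_\eta^{-3/2}\sum_l\lambda_l^3Z_l^2\ge0 .$$

Gaussian integration by parts gives $\mathbf E[Qg]=\mathbf E[Dg]$ for $g=u(T_\eta)/\sqrt{V_\eta}$. Since $\Pr(T_\eta=z)=0$, the chain rule yields

$$\mathbf E[T_\eta u(T_\eta)]=\mathbf E\big[u'(T_\eta)(1-\eta/V_\eta)\big]-\mathbf E\big[\kappa\,\big(u(T_\eta)+T_\eta u'(T_\eta)\big)\big].$$

The last expectation is nonnegative. Therefore $\Pr(T_\eta\le z)-\Phi(z)\ge-\mathbf E[\eta/V_\eta]$, and letting $\eta\to0$ proves (4).

For sharpness, take the kernel $\mathbf 1\{x=x'\}$ and the uniform distribution on $r+1$ points. Then $T=(\chi_r^2-r)/\sqrt{2\chi_r^2}$, which converges to a standard normal variable as $r\to\infty$. ∎

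With an $m$-separating kernel, this test is consistent against every $q\ne p$ whenever $p\in\mathcal P_m$. Inequality (4) also shows that the original threshold, at nominal level $0.05$, has asymptotic size at most $1-\Phi(\sqrt2z_{0.05})\approx0.01$.

### 2.3 Separating kernels for discrete and vector data

Finite sets of strings or graphs have dimension zero, as does the space of infinite sequences over a finite alphabet. Here $\phi$ reduces to the classical moment curve $(t_0,\dots,t_0^{2m})$ with $t_0$ injective.

For vector data, Baire's theorem can be replaced by a random choice of polynomials. Let $\mathcal X=[0,1]^d$ with $d\ge1$, and put $s_0=m(2d+1)+1$ and $a_l=(1,l,\dots,l^{d-1})$. Define

$$E=\operatorname{span}\{\langle a_l,x\rangle^j:\ 1\le l\le s_0d,\ 0\le j<s_0\}.$$

This space contains the affine functions and has dimension at most $s_0^2d$.

**LEMMA 2.7.** *Let $s\le s_0$, and let $B\subset(\mathbb R^{2d+1})^s$ be semialgebraic of dimension less than $s(d+1)$. Lebesgue-almost every $F\in E^{2d+1}$ sends no tuple of $s$ distinct points into $B$.*

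**Proof.** A nonzero vector is orthogonal to at most $d-1$ of the $a_l$. Given $s$ distinct points, each of them is therefore distinguished from all the others by some linear form $\langle a_l,\cdot\rangle$. Lagrange interpolation shows that evaluation at these points maps $E$ onto $\mathbb R^s$.

For a fixed tuple, the maps sending it into $B$ thus have codimension greater than $sd$ in $E^{2d+1}$. The tuples form a set of dimension $sd$. The semialgebraic set of offending pairs of a map and a tuple consequently has dimension less than $\dim E^{2d+1}$. Its projection to $E^{2d+1}$ is a null set. ∎

The next theorem covers all distributions, through the error $e_m(p)=\min_{p'\in\mathcal P_m}W(p,p')$.

**THEOREM 2.8.** *For almost every $F\in E^{2d+1}$ whose weights $w_i$ are positive on $[0,1]^d$, the features (2) define an $m$-separating polynomial kernel of rank at most $2m(d+1)$. There are $C<\infty$ and $\theta\in(0,1]$, depending on this kernel, such that*

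$$W(p,q)\le C\big(\mathrm{MMD}[\mathcal F,p,q]+e_m(p)\big)^\theta\qquad\text{for all }p,q\in\mathcal P.\tag{5}$$

*Every $m$-separating kernel on $[0,1]^d$ has rank at least $m(d+1)$.*

**Proof.** For the first claim, apply Lemma 2.7 to the sets $B_s$ from Lemma 2.4 with $s\le m(d+1)+1$, and then apply Lemma 2.3.

For (5), suppose first that $p\in\mathcal P_m$. Choose a $1$-Lipschitz $f$ with $\int f\,d(p-q)=W(p,q)$. By Carathéodory's theorem, some $q'\in\mathcal P_{N+2}$ gives $\phi$ and $f$ the same means as $q$. Replacing $q$ by $q'$ preserves the MMD and does not decrease $W$.

The atoms and weights of $(p,q')$ range over a compact semialgebraic set. On it, $W$ and the MMD are continuous semialgebraic functions, and $W$ vanishes wherever the MMD does. Under these conditions, the Łojasiewicz inequality gives $W^\nu\le C\cdot\mathrm{MMD}$ for some integer $\nu\ge1$ (Bochnak *et al.*, 1998, Corollary 2.6.7).

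For general $p$, apply this bound to a nearest $p'\in\mathcal P_m$. Since $\phi$ is Lipschitz and $e_m$ is bounded, the triangle inequality gives (5) with $\theta=1/\nu$.

For the lower bound, take $m$ disjoint closed balls in the cube, with centers $c_j$ and radius $\rho$, and a point $y$ outside them. For nonzero $a=(b,v)\in\mathbb R\times\mathbb R^d$, set

$$\sigma_j(a)=(\|a\|+b)\,\delta_{c_j+\rho v/\|a\|}-(\|a\|-b)\,\delta_{c_j-\rho v/\|a\|},$$

and let $\sigma_j(0)=0$. This map is odd and weakly continuous, and vanishes only at $0$. Apply Lemma 2.5 to $r\delta_y+\sum_j\sigma_j(a_j)$ on $S^{m(d+1)}$. ∎

Evaluating these features takes a number of arithmetic operations polynomial in $m$ and $d$.

### 2.4 Kernel choice

For the Gaussian kernel of bandwidth $\gamma$ on $[0,1]^d$, one more feature removes the tolerance $\varepsilon$ from Theorem 2.2(b). Its RKHS contains $gP$ for every polynomial $P$, where $g(x)=\exp(-\|x\|^2/(2\gamma^2))$ (Steinwart *et al.*, 2006). Take $F$ as in Theorem 2.8 and apply Lemma 2.3 to the measures $gp$ and $gq$. The subspace $gV_m$, of dimension at most $2m(d+1)+1$, is then $m$-separating.

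The value of $m$ need not be fixed in advance. The map from Lemma 2.4 works for every $m$, and $V_m\subset V_{m+1}$. Adjoining to $V_m$ the first $\lfloor\log_2m\rfloor$ members of a dense sequence in $C(\mathcal X)$ gives nested spaces with dense union. Separation of all pairs of distributions is then recovered as the limiting case $m=\infty$.

The leading constant $2$ is also needed for vector data. An $m$-separating feature map sends any $2m+1$ distinct points to affinely independent vectors, since an affine dependence has at most $m$ coefficients of one of the two signs.

Let $\beta(k)$ be the number of ones in the binary expansion of $k$, and let $d$ be a power of two. Chisholm (1979) proved that a continuous map $\mathbb R^d\to\mathbb R^n$ sending any $k$ distinct points to linearly independent vectors requires $n\ge d(k-\beta(k))+\beta(k)$. Applying this to $(1,\phi)$ on the open cube, with $k=2m+1$, gives

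$$\text{rank}\ \ge\ 2md-(d-1)\beta(m).$$

The ratio of our upper bound to this lower bound tends to $1$ as $m\to\infty$ and $d\to\infty$ through powers of two.

### 2.5 Related methods

Later work on the separation theorem has characterized injective mean embeddings (Sriperumbudur *et al.*, 2010), studied weak convergence on noncompact spaces (Simon-Gabriel *et al.*, 2023), and treated Banach space domains (Ziegel *et al.*, 2022). Barp *et al.* (2024) study separation of one target from all other distributions. Vayer and Gribonval (2023) and Pegoraro (2026) prove inverse estimates, the former with applications to finite sketches of restricted model classes. These works do not determine the rank required in Definition 2.1.

Amir *et al.* (2023) show that about $2m(d+1)$ neural network features are injective on measures with $m$ atoms in $\mathbb R^d$. As in Boltyanskii (1959), both measures must be sparse.

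The closest earlier result is that of Kalai and Wigderson (2008). They sum squared univariate polynomials over linear projections, and use of order $md$ projections so that the sum has no unwanted zeros. We take the form of the function $f$ in Lemma 2.3 from their argument. Its one-dimensional case is classical (Karlin and Studden, 1966).

Our saving comes from three changes. We allow unwanted zeros, we resolve them with $d+1$ weighted nonlinear projections, and we merge the highest moments into one feature.

The category argument in Lemma 2.4 follows the proof of the Menger–Nöbeling embedding theorem (Hurewicz and Wallman, 1941). Determining measures by $2d+1$ unweighted nonlinear projections, as in Section 3.2, is an idea from Kolmogorov's superposition theorem (Ostrand, 1965; Sternfeld, 1985). We claim no novelty for the topological method behind the lower bounds.

For testing, Shekhar *et al.* (2022) and Chatterjee and Ramdas (2025) obtain normal null limits by changing the statistic. Theorem 2.6 keeps the original statistic and proves a one-sided comparison instead. Its constant reflects the known upward bias of jackknife variance estimates (Efron and Stein, 1981).

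## 3 APPLICATIONS

We now apply the construction to two questions about the geometry of feature maps.

### 3.1 Affinely independent embeddings

**Scenario** The Borsuk–Boltyanskii problem asks for the least $N$ such that every compact metric space of dimension $d$ maps continuously into $\mathbb R^N$ with any $s$ distinct points affinely independent. Boltyanskii (1959) proved $N\le s(d+1)-1$. Bogatyi (2002) solved the problem for even $s$ and gave a lower bound for odd $s$. To our knowledge, the odd case has remained open.

**Results** For odd $s$, the answer is smaller than Boltyanskii's bound by exactly $d$.

**COROLLARY 3.1.** *For odd $s\ge3$, the least such dimension is $(s-1)(d+1)$.*

**Proof.** Write $s=2m+1$. As noted in Section 2.4, the feature map of Theorem 2.2(a) makes any $s$ points affinely independent. On the space constructed for Theorem 2.2(c), Lemma 2.5 gives an affine dependence among at most $s$ points for every continuous map into $\mathbb R^{2m(d+1)-1}$. ∎

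### 3.2 Neighborly manifolds

**Scenario** An embedded manifold is *$m$-neighborly* if any $m$ of its points form the zero set, on the manifold, of an affine function that is nonnegative there. In 1982, Perles asked for the least ambient dimension $N(m,d)$ of an $m$-neighborly $d$-manifold. Kalai and Wigderson (2008) proved $N(m,d)\le2m(m-1)d$ for $m\ge2$, while the known lower bounds have order $md$.

**Results** Neighborliness asks for more than separation, because the nonnegative function may have no extra zeros. An unweighted version of our construction achieves this.

**THEOREM 3.2.** *For all $m,d\ge1$,*

$$m(d+1)\le N(m,d)\le(2m-1)(2d+1)+1 .$$

*The upper bound is attained by a smooth polynomial embedding of the open cube. In particular, $N(m,d)=\Theta(md)$.*

**Proof.** Write $F=(t_0,\dots,t_{2d})\in E^{2d+1}$. Consider the arrays of $s$ vectors in $\mathbb R^{2d+1}$ in which, in each coordinate, every value that occurs is taken at least twice. They form a semialgebraic set of dimension at most $(2d+1)s/2<s(d+1)$.

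By Lemma 2.7, almost every $F$ therefore has the following property. Every nonempty set of at most $s_0$ points of $[0,1]^d$ contains a point whose value under some $t_i$ is shared by no other point of the set. Hence no nonzero signed measure on at most $s_0$ points has all its $t_i$-marginals equal to zero.

Almost every $F$ is also an immersion. Indeed, $F\mapsto DF(x)$ is onto for each $x$, and the rank-deficient $(2d+1)\times d$ matrices have codimension $d+2>d$.

Fix $F$ with both properties, and use the features

$$t_i^{\,j}\quad(0\le i\le2d,\ 1\le j\le2m-1),\qquad\sum_it_i^{\,2m}.$$

They include the coordinates of $F$, so they define an injective immersion of the closed cube.

Let $S$ be a set of $m$ points. Choose sets $T_i\supset t_i(S)$ of size $m$, and put

$$f=\sum_i\prod_{\tau\in T_i}(t_i-\tau)^2 .$$

As in Lemma 2.3, the zero set $Z\supset S$ of $f$ has at most $m(2d+1)$ points. No nonzero measure on $Z$ annihilates all the indicators $\mathbf 1\{t_i=\tau\}$, so these indicators span $\mathbb R^Z$. Choose coefficients such that

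$$\sum_{i}\sum_{\tau\in T_i}c_{i\tau}\mathbf 1\{t_i=\tau\}=\mathbf 1_{Z\setminus S}\quad\text{on }Z.$$

Hermite interpolation gives polynomials $g_i$ of degree at most $2m-1$ with $g_i(\tau)=c_{i\tau}$ and $g_i'(\tau)=0$ for $\tau\in T_i$. Let $g=\sum_ig_i(t_i)$. For $y$ near a point $x\in S$,

$$|g(y)|\le C\sum_i|t_i(y)-t_i(x)|^2\le C'f(y).$$

Near $Z\setminus S$ we have $g>0$. Outside these neighborhoods, $f$ is bounded below by a positive constant. For small $\varepsilon>0$, the function $f+\varepsilon g$ is thus nonnegative with zero set exactly $S$. It is affine in the features, which proves the upper bound.

For the lower bound, restrict an $m$-neighborly embedding to a closed $d$-cube in the manifold. Let $p$ be supported in an $m$-point set $S$, and let $q$ have the same feature means. The nonnegative affine function with zero set $S$ confines $q$ to $S$.

Replacing one point $x\in S$ by a point outside $S$ gives an affine function that vanishes on $S\setminus\{x\}$ and is positive at $x$. Hence $p(\{x\})=q(\{x\})$ for each $x\in S$. The embedding is therefore $m$-separating, and Theorem 2.8 applies. ∎

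## 4 DISCUSSION AND CONCLUSIONS

We have determined how much of the separation theorem for MMD survives in finite dimension. On compact metric spaces of dimension $d$, exactly $2m(d+1)$ features are needed in the worst case to distinguish every distribution with $m$ atoms from all others. To any prescribed accuracy, these features can be taken from any universal kernel.

Several questions remain. For the cube, our bounds on the rank differ by a factor of at most two, and we have shown that they agree asymptotically only when $d$ runs through powers of two. In Perles' problem, the bounds of Theorem 3.2 differ by a factor below four.

The constants in (5) are not explicit, and high moments can be badly conditioned. We therefore make no claim about power at realistic sample sizes. Finally, small rank does not imply fast evaluation on every domain: evaluating a separating kernel on graphs exactly would still decide graph isomorphism (Gärtner *et al.*, 2003).
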